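# Sharp PAC Bounds for Pairwise Verifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

A *verifier* predicts whether two inputs belong to the same class. Friedbaum, Adiga and Tandon use verifiers to screen counterfactual advice. For $n$ samples from $k$ classes in dimension $d$, they state a generalization bound of order $(k/\sqrt{n^2-k^2n})^{1/d}$, which requires $n>k^2$. We determine the worst-case generalization gap of Lipschitz verifiers for all $n\ge 2k$ and all $d$. For $d\ge3$, when the collision matrix of the classes has trace at most $\kappa\in[2,k]$, the gap has exact order $(\min\{\max\{\kappa,\sqrt k\},\sqrt n\}/n)^{1/d}$. We then show that the empirical risk itself can be improved. For $d\ge5$ we construct a *corrected risk* with uniform error of order $(\min\{\kappa\log\kappa,\sqrt n\}/n)^{1/d}$, whatever the number of classes. Lower bounds against every learning rule with Lipschitz output show that this is the best rate in terms of $n$, $d$ and $\kappa$, including the logarithm.

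## 1. Introduction

Advice produced from a classifier may change the classifier's decision while leaving the real outcome untouched. To detect such advice, Friedbaum et al. (2024a) train a verifier on pairs of labelled points and use it to compare an input with its modified version. Their learnability result (Theorem 2.3 of that paper) bounds the verifier's generalization gap by

$$\mathcal O\Big(\big(k/\sqrt{n^2-k^2n}\big)^{1/d}\Big).\tag{1}$$

This is never better than $(k/n)^{1/d}$, and it says nothing when $n\le k^2$. Its proof also applies a bound for independent samples to pairs that share points. In later work, the same authors reuse the verifier to estimate a *collision matrix*, which measures how much the classes overlap (Friedbaum et al., 2024b).

Dependent pairs are usually handled by splitting them into independent blocks (Hoeffding, 1963; Clémençon et al., 2008). The closest results of this kind are those of Hieu & Ledent (2025; 2026) on contrastive learning. The second of these papers removes the number of classes from the leading complexity term. Such bounds depend on the worst-case complexity of the function class on independent tuples, which for Lipschitz functions of pairs gives $n^{-1/(2d)}$ at best. Results on estimating probability matrices (Huang et al., 2018; Jain & Orlitsky, 2020; Chhor et al., 2024) use low rank instead, but here the rank can be as large as $k$.

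The rates within reach of these standard tools, $(k/n)^{1/d}$ and $n^{-1/(2d)}$, are our benchmark. We make three contributions.

<u>The Exact Generalization Gap</u>: We show that the gap is governed by $\sqrt k$ and by the trace of the collision matrix (Theorem 2.2). For classes with bounded densities and $d\ge3$, the rate is $(\sqrt k/n)^{1/d}$. This beats both benchmarks whenever $1\ll k\ll n$.

<u>Learning Without Dependence on $k$</u>: The term $\sqrt k$ can be removed by correcting the empirical risk (Theorem 2.3). For bounded densities and $d\ge5$ the rate becomes $n^{-1/d}$, even with only two samples per class.

<u>Lower Bounds for Every Learner</u>: The dependence on the trace, unlike the dependence on $k$, cannot be removed (Theorem 2.4).

## 2. Learnability of Verifiers

**Problem Setting and Goals:** We use the model in Appendix A.2 of Friedbaum et al. (2024a). Let $\mathcal X=[0,1]^d$ carry the sup norm, and let $\mathcal D=(D_1,\dots,D_k)$, $k\ge2$, be the class distributions. The sample $\mathcal S$ consists of independent points $x_{iq}\sim D_i$ for $i\le k$ and $q\le m$, where $m=n/k\ge2$. The laws of same-class and different-class pairs are

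$$P=\frac1k\sum_iD_i\otimes D_i,\qquad Q=\frac1{k(k-1)}\sum_{i\ne j}D_i\otimes D_j .$$

With $\hat D_i$ the empirical measure of class $i$, their unbiased estimates are

$$\hat P=\frac1{km(m-1)}\sum_i\sum_{q\ne r}\delta_{(x_{iq},x_{ir})},\qquad \hat Q=\frac1{k(k-1)}\sum_{i\ne j}\hat D_i\otimes\hat D_j .$$

(The earlier paper counts $m^2-n$ pairs per class. Unbiasedness requires $m^2-m$.) Fix a $\Lambda$-Lipschitz loss $l:[0,1]\to[0,B]$ and write $\mu(f)=\int f\,d\mu$. The true and empirical risks are

$$R(V)=P(l(V))+Q(l(1-V)),\qquad \hat R(V)=\hat P(l(V))+\hat Q(l(1-V)).$$

The statement of (1) does not specify the function class, but its proof uses the complexity bound of Gottlieb et al. (2016) for Lipschitz functions. Accordingly, $\mathcal V$ is the class of all $V:\mathcal X^2\to[0,1]$ that are $L$-Lipschitz in each argument. The generalization gap is

$$\phi(\mathcal S)=\sup_{V\in\mathcal V}|R(V)-\hat R(V)|.$$

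For lower bounds only, we assume:

> **(A)** $L\ge3$, and $l$ is convex and differentiable with $l'(1/2)<0$.

This covers the absolute loss, the squared loss and smoothed cross-entropy. The constants $c,C>0$, and those implied by $\asymp$, depend only on $L$ and $l$. In particular, they do not depend on $d$.

**Class Overlap:** Let $y_i(x)$ be the posterior probability of class $i$ under a uniform prior. The collision matrix of Friedbaum et al. (2024b) has entries $D_i(y_j)$.

**Definition 2.1** (Collision trace). Let $\chi(\mathcal D)=\sum_iD_i(y_i)$. For $2\le\kappa\le k$, let $\mathfrak D_\kappa$ be the set of all $\mathcal D$ with $\chi(\mathcal D)\le\kappa$.

We always have $1\le\chi\le k$, so $\mathfrak D_k$ contains every $\mathcal D$. If the classes have densities $p_i$ with respect to a common measure, then

$$\chi(\mathcal D)=\int\frac{\sum_ip_i^2}{\sum_ip_i}\le\int\max_ip_i .\tag{2}$$

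Thus $\chi\le\kappa$ if all classes have Lebesgue densities bounded by $\kappa$, or if all are mixtures of the same $\kappa$ distributions.

**Generalization Gap:** Our first result concerns the usual empirical risk.

**Theorem 2.2.** *Let $n\ge2k$ and $\delta\in(0,1)$.*

*(a) Let $d\ge3$, $\kappa\in[2,k]$ and $K=\min\{\max\{\kappa,\sqrt k\},\sqrt n\}$. For every $\mathcal D\in\mathfrak D_\kappa$, with probability at least $1-\delta$,*

$$\phi(\mathcal S)\le64\Lambda L\Big(\frac Kn\Big)^{1/d}+B\sqrt{\frac{8\log(1/\delta)}n}.$$

*Under (A), $\sup_{\mathfrak D_\kappa}\mathbb E\phi\asymp(K/n)^{1/d}$.*

*(b) For $d\in\{1,2\}$ and every $\mathcal D$, the same bound holds with first term $Cr_d$, where*

$$r_1=\sqrt{\frac{\log(2k)}n},\qquad r_2=\sqrt{\frac{\min\{k,\sqrt n\}\,\log(2+n/k^2)}n}.$$

*Under (A), $\sup_{\mathcal D}\mathbb E\phi\asymp r_d$.*

The upper bound in (a) comes from the variance of $\hat P$ on dyadic cells. The first-order part of this variance produces $\kappa$, and the second-order part produces $\sqrt k$. Part (b) shows that (1) fails for $\mathcal V$ when $d\le2$. The proofs are in Appendices A.1 and A.4.

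**Removing the Number of Classes:** The law $P$ is a mixture of squares $D_i\otimes D_i$, and $\hat P$ makes no use of this constraint. Using it gives a better estimate of the risk.

**Theorem 2.3.** *Let $d\ge5$, $n\ge 2k$ and $\delta\in(0,1)$. The corrected risk $\tilde R$ of Section 3, which is not given $\kappa$, has the following property. For every $\kappa\in[2,k]$ and $\mathcal D\in\mathfrak D_\kappa$, with probability at least $1-\delta$,*

$$\sup_{V\in\mathcal V}|R(V)-\tilde R(V)|\le C\Big(\frac{K^*}n\Big)^{1/d}+C\sqrt{\frac{\log(1/\delta)}n},\qquad K^*=\min\{\kappa\log\kappa,\sqrt n\}.$$

The main step is a covering bound. On $N$ cells, the possible laws $P$ can be covered to accuracy $\varepsilon$ by $\exp(\mathcal O(N\kappa\log\kappa/\varepsilon^2))$ matrices, regardless of their rank. The proof is in Appendix A.2.

**Optimality:** Define the minimax excess risk

$$\mathcal E=\inf_{\hat V}\ \sup_{\mathcal D\in\mathfrak D_\kappa}\ \mathbb E\Big[R(\hat V)-\inf_{\mathcal V}R\Big],$$

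where $\hat V$ ranges over all learning rules with output in $\mathcal V$. Minimizing an estimate of the risk gives excess risk at most twice the uniform error of that estimate. With $\delta=1/n$, the theorems above give $\mathcal E\le C(K/n)^{1/d}$ for $d\ge3$ and $\mathcal E\le C(K^*/n)^{1/d}$ for $d\ge5$.

**Theorem 2.4.** *Assume (A), and let $\kappa\in[2,k]$.*

*(a) For all $d\ge1$ and $n\ge2k$, we have $\mathcal E\ge c\,(\min\{\kappa,\sqrt n\}/n)^{1/d}$.*

*(b) For $d\ge5$ and $n=2k$, we have $\mathcal E\ge c\,(K^*/n)^{1/d}$.*

The proof, in Appendix A.3, hides more independent signs in $P$ than the sample can reveal.

**Remark 2.5.** With no assumption on the classes and $d\ge3$, both the gap and $\mathcal E$ have order $\min\{(k/n)^{1/d},n^{-1/(2d)}\}$. So some measure of overlap is necessary to go beyond the two benchmarks. More generally, empirical risk minimization attains the optimal rate whenever $d\ge3$ and $\kappa\ge\sqrt k$.

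## 3. Constructing the Corrected Risk

**Dyadic Approximation:** Partition $\mathcal X$ into $N_j=2^{jd}$ dyadic cubes. For a signed measure $\mu$ on $\mathcal X^2$, let $\mu^{[j]}$ be the $N_j\times N_j$ matrix of its masses on pairs of cubes. For a function $f$, let $f_j$ be obtained by moving both arguments to the centers of their cubes. We view $f_j$ as a matrix when convenient. The norm $\|\cdot\|_1$ is the sum of the absolute entries.

**Candidate Matrices:** Given $N$, $t\ge2$ and $\varepsilon\in(0,1]$, put $r=\lceil t^2/\varepsilon^2\rceil$ and $s=N/t$. Define

$$\mathcal H(N,t,\varepsilon)=\Big\{\frac{ZZ'^{\top}}{rs^2}\ :\ Z,Z'\in\mathbb Z_{\ge0}^{N\times r},\ \|Z\|_1+\|Z'\|_1\le6rs\Big\}.$$

For a finite family $\mathcal H$, define the seminorm

$$|X|_{\mathcal H}=\max_{H,H'\in\mathcal H}\langle\operatorname{sign}(H-H'),X\rangle .$$

**Two Step Construction:** We first build an estimate for each guess $t\in\{2,\dots,k\}$ of the trace, using the minimum distance method of Yatracos (1985). We then select a guess by the method of Lepski (1990).

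**Step 1:** If $t\log t>\sqrt n$, set $\tilde R_t=\hat R$. Otherwise let $\rho=(t\log t/n)^{1/d}$, and let $J$ be the largest integer with $2^J\rho\le1$. For $1\le j\le J$, put

$$\varepsilon_j=(2^j\rho)^{d/4},\qquad\mathcal H_j=\mathcal H(N_j,t,\varepsilon_j),\qquad \tilde P_j\in\arg\min_{H\in\mathcal H_j}|H-\hat P^{[j]}|_{\mathcal H_j}.$$

Then set

$$\tilde P(f)=f_0+\sum_{j=1}^J\langle\tilde P_j,f_j-f_{j-1}\rangle,\qquad\tilde R_t(V)=\tilde P(l(V))+\hat Q(l(1-V)).$$

**Step 2:** For a sufficiently large constant $C_0=C_0(L,l)$, let

$$u_t=C_0\Big[\big(\min\{t\log t,\sqrt n\}/n\big)^{1/d}+\sqrt{\log(k/\delta)/n}\Big].$$

Let $\hat t$ be the smallest $t$ such that $\sup_{\mathcal V}|\tilde R_t-\tilde R_{t'}|\le2u_{t'}$ for all $t\le t'\le k$. The corrected risk is $\tilde R=\tilde R_{\hat t}$.

## 4. Comparison of Rates

The table assumes (A) and $d\ge5$. Every entry in its last two columns is exact up to constants.

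| Classes | $\kappa$ | Bound (1) | Worst-case gap | Minimax excess risk |
|---|---|---|---|---|
| $k\le\sqrt{n/2}$ | $k$ | $(k/n)^{1/d}$ | $(k/n)^{1/d}$ | $(k/n)^{1/d}$ |
| $k\ge\sqrt n$ | $k$ | none | $n^{-1/(2d)}$ | $n^{-1/(2d)}$ |
| $k=\sqrt n/2$ | bounded | $n^{-1/(2d)}$ | $n^{-3/(4d)}$ | $n^{-1/d}$ |
| $k=n/2$ | bounded | none | $n^{-1/(2d)}$ | $n^{-1/d}$ |
| $k=n/2$ | $n^{1/4}$ | none | $n^{-1/(2d)}$ | $(n^{-3/4}\log n)^{1/d}$ |

**Concluding Remarks & Future Work:** For $d\ge5$, the collision trace determines the minimax excess risk for every $n$ and $k$, up to a factor of order $(\log\kappa)^{1/d}$. The rate is exact when $\kappa$ is bounded, when $\kappa\ge\sqrt k$, and when $n=2k$. We have not settled this factor in the other cases, nor the minimax rate for small $\kappa$ when $d\le4$. Step 1 is an exhaustive search, and we do not know whether an efficient method attains the same rate.

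## A. Appendix

The proofs appear in the following order.

- A.1: Upper bounds in Theorem 2.2
- A.2: Proof of Theorem 2.3
- A.3: Proof of Theorem 2.4
- A.4: Lower bounds in Theorem 2.2

Give $\mathcal X^2$ the metric $\|x-u\|+\|x'-u'\|$. Let $\mathcal F$ be its 1-Lipschitz functions, and put $\|\mu\|_W=\sup_{\mathcal F}|\mu(f)|$ for signed measures of total mass zero. We use two facts throughout.

1. A Lipschitz function on a subset extends to the whole space with the same Lipschitz constant and the same bounds (McShane's theorem).
2. Changing one sample point moves mass at most $2/n$ in each of $\hat P$ and $\hat Q$.

### A.1. Upper Bounds in Theorem 2.2 (Generalization gap)

Changing one point changes $\phi$ by at most $4B/n$, so McDiarmid's inequality gives the term involving $\delta$. It remains to bound the expectation of

$$\phi\le\Lambda L\big(\|\hat P-P\|_W+\|\hat Q-Q\|_W\big).$$

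**Case 1: $d\ge3$.** We use dyadic chaining (Dudley, 1969; Weed & Bach, 2019). For $f\in\mathcal F$, both $\|f-f_j\|_\infty$ and $\|f_j-f_{j-1}\|_\infty$ are at most $2^{-j}$. Hence

$$\|\mu\|_W\le\sum_{j\ge1}2^{-j}\|\mu^{[j]}\|_1.\tag{3}$$

For $\rho>0$ and $\alpha\ge5/4$, summing geometric series gives

$$\sum_{j:\,2^j\rho\le1}2^{-j}(2^j\rho)^\alpha\le7\rho,\qquad\sum_{j:\,2^j\rho>1}2^{-j}\le2\rho.\tag{4}$$

Fix $j$ and write $N=N_j$. For a cube $a$, let $p_{ia}=D_i(a)$ and $\bar p_a=\bar D(a)$, where $\bar D=\frac1k\sum_iD_i$. Omitting cubes with $\bar p_a=0$, we have

$$\chi_j:=\frac1k\sum_{i,a}\frac{p_{ia}^2}{\bar p_a}\le\min\{\kappa,N\}.\tag{5}$$

The bound by $N$ follows from $p_{ia}\le1$. For the other bound, $dD_i/d\bar D=ky_i$, so Jensen's inequality on each cube gives $\chi_j\le\frac1k\sum_i\bar D(k^2y_i^2)=\chi(\mathcal D)$.

The entry $\hat P^{[j]}_{ab}$ is an average of $k$ independent U-statistics with kernel $\frac12(1_a\otimes1_b+1_b\otimes1_a)$. By Hoeffding (1948), each has variance $(4(m-2)\zeta_1+2\zeta_2)/(m(m-1))$. Here $\zeta_2$ is the variance of the kernel, and $\zeta_1$ is the variance of its conditional mean given one argument. In class $i$,

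$$\zeta_1\le\tfrac12(p_{ia}^2p_{ib}+p_{ia}p_{ib}^2),\qquad \zeta_2\le p_{ia}p_{ib}.$$

Therefore

$$\operatorname{Var}\hat P^{[j]}_{ab}\le\frac2{nk}\sum_i(p_{ia}^2p_{ib}+p_{ia}p_{ib}^2)+\frac4{n^2}\sum_ip_{ia}p_{ib}.$$

Take square roots and sum over $a,b$. Apply Cauchy–Schwarz to the three parts with weights $\bar p_a$, $\bar p_b$ and $1$, respectively. This gives

$$\mathbb E\|(\hat P-P)^{[j]}\|_1\le3\sqrt{\frac{N\chi_j}n}+\frac{2N\sqrt k}n.\tag{6}$$

Let $\rho=(K/n)^{1/d}$ and suppose $x:=NK/n=(2^j\rho)^d\le1$. Since $K\ge\sqrt k$, the second term of (6) is at most $2x$. If $K\ge\kappa$, the first term is at most $3\sqrt x$. Otherwise $K=\sqrt n$, and it is at most $3N/\sqrt n=3x$. So (6) is at most $5\sqrt x$. At the remaining levels we use the trivial bound $2$. By (3) and (4),

$$\mathbb E\|\hat P-P\|_W\le39(K/n)^{1/d}.$$

Next let $D_{-i}$ and $\hat D_{-i}$ be the averages over the classes other than $i$. Then

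$$\hat Q-Q=\frac1k\sum_i\Big[(\hat D_{-i}-D_{-i})\otimes\hat D_i+D_i\otimes(\hat D_{-i}-D_{-i})\Big].$$

Since $\operatorname{Var}\hat D_{-i}(a)\le D_{-i}(a)/(n-m)$ and $n-m\ge n/2$, we get $\mathbb E\|(\hat Q-Q)^{[j]}\|_1\le3\sqrt{N/n}$. By (3) and (4),

$$\mathbb E\|\hat Q-Q\|_W\le25n^{-1/d}.\tag{7}$$

Adding the two estimates proves the upper bound in (a).

**Case 2: $d\le2$.** We use Fourier smoothing, following Bobkov & Ledoux (2021). Extend functions on $[0,1]^s$, $s\le4$, to be even and 2-periodic in each coordinate. For $T\ge1$, let $\mathcal J_T$ be convolution with a product Jackson kernel. This kernel is a probability density and a trigonometric polynomial of degree at most $T$ in each coordinate, and its first absolute moment is $\mathcal O(1/T)$. So $\mathcal J_T$ increases neither Lipschitz constants nor the moduli of Fourier coefficients, and $\|f-\mathcal J_Tf\|_\infty\le C/T$ for 1-Lipschitz $f$.

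Let $\mathcal G_h$ be the 1-Lipschitz functions bounded by $h\le1$. By Parseval's identity, their Fourier coefficients satisfy $\sum_\omega(h^{-2}+|\omega|^2)|f_\omega|^2\le C$. Suppose a random signed measure $\xi$ has $\mathbb E|\xi(e^{\mathrm i\pi\omega\cdot z})|^2\le v$ for all $\omega\in\mathbb Z^s$. Cauchy–Schwarz gives

$$\mathbb E\sup_{\mathcal G_h}|\xi(\mathcal J_Tf)|\le C\Big(v\sum_{\|\omega\|_\infty\le T}\frac1{h^{-2}+|\omega|^2}\Big)^{1/2}.\tag{8}$$

First take $\xi=\hat D_i-D_i$ and $v=1/m$. Let $T\to\infty$ if $d=1$, and take $T=\sqrt m$ if $d=2$. We obtain

$$\mathbb E\sup_{\mathcal G_h}|(\hat D_i-D_i)(f)|\le C\psi(h),\qquad\psi(h)=\begin{cases}\sqrt{h/m},&d=1,\\ \sqrt{\log(2+mh^2)/m},&d=2.\end{cases}\tag{9}$$

Now let $\xi$ be $\hat P-P$ or $\hat Q-Q$. The Efron–Stein inequality allows $v=C/n$. Take $T=k$ if $d=1$, and $T^2=\min\{k,\sqrt n\}$ if $d=2$. After subtracting a constant, each $f\in\mathcal F$ lies in $\mathcal G_1$. By (8) with $s=2d$, the part $\mathcal J_Tf$ contributes at most $C\sqrt{\log(2T)/n}$ if $d=1$, and at most $CT/\sqrt n$ if $d=2$. Both are at most $Cr_d$.

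The remainder $f-\mathcal J_Tf$ lies in $C\mathcal G_{1/T}$. If $d=2$ and $k\ge\sqrt n$, it contributes at most $C/T\le Cr_2$. In the other cases, replace $\hat P$ by $\frac1k\sum_i\hat D_i\otimes\hat D_i$, at a cost of $C/(Tm)$. For all $i,j$, including $i=j$,

$$\hat D_i\otimes\hat D_j-D_i\otimes D_j=(\hat D_i-D_i)\otimes\hat D_j+D_i\otimes(\hat D_j-D_j).$$

Integrating out one argument against any probability measure preserves the Lipschitz and uniform bounds. By (9), the remainder contributes at most $C\psi(1/T)+C/(Tm)\le Cr_d$. ∎

### A.2. Proof of Theorem 2.3 (The corrected risk)

The following lemma combines Maurey's sampling argument (Pisier, 1981) with importance weights and Poisson rounding.

**Lemma A.1.** *Let $t\ge2$, $\varepsilon\in(0,1]$ and $\mathcal H=\mathcal H(N,t,\varepsilon)$. Then*

$$\log|\mathcal H|\le16Nt\log t/\varepsilon^2 .$$

*Let $p_1,\dots,p_k$ be probability vectors on $N$ cells with mean $\bar p$ and $\frac1k\sum_{i,a}p_{ia}^2/\bar p_a\le t$. Then $\Pi=\frac1k\sum_ip_ip_i^\top$ satisfies $\|\Pi-H\|_1\le12\varepsilon$ for some $H\in\mathcal H$.*

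*Proof.* For $x\in(0,1)$, the number of vectors in $\mathbb Z_{\ge0}^{2rN}$ with sum at most $6rs$ is at most $x^{-6rs}(1-x)^{-2rN}$. Take $x=1/t$ and use $r\le\frac54t^2/\varepsilon^2$. This gives

$$\log|\mathcal H|\le\frac{rN}t(6\log t+4)\le\frac{16Nt\log t}{\varepsilon^2}.$$

Put $w_i=\sum_ap_{ia}^2/\bar p_a$ and $\bar w=\frac1k\sum_iw_i\le t$. Draw an index $I$ with $\mathbb P(I=i)=w_i/(k\bar w)$, and set $v=\sqrt{\bar w/w_I}\,p_I$. Then

$$\mathbb E\,vv^\top=\Pi,\qquad\mathbb E\|v\|_1^2=1,\qquad\sum_av_a^2/\bar p_a\le t.$$

Given $v$, let $z,z'$ be independent vectors with independent Poisson coordinates of means $sv_a$. Then $\mathbb E\,zz'^\top/s^2=\Pi$. With $\nu_a=(\bar p_a+1/N)/2$ and $s=N/t$,

$$\mathbb E\Big[\sum_a\frac{z_a^2}{s^2\nu_a}\Bigm|v\Big]=\sum_a\frac{v_a^2+v_a/s}{\nu_a}\le2t(1+\|v\|_1).$$

Let the columns of $Z,Z'$ be $r$ independent copies of $(z,z')$, each with a fresh $v$. Put $H=ZZ'^\top/(rs^2)$. Since $\sum_a\nu_a=1$, Cauchy–Schwarz gives

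$$\big(\mathbb E\|H-\Pi\|_1\big)^2\le\sum_{a,b}\frac{\operatorname{Var}H_{ab}}{\nu_a\nu_b}\le\frac{4t^2}r\,\mathbb E(1+\|v\|_1)^2\le16\varepsilon^2 .$$

Also $\mathbb E(\|Z\|_1+\|Z'\|_1)\le2rs$. By Markov's inequality, with probability at least $1/3$ we have both $\|H-\Pi\|_1\le12\varepsilon$ and $H\in\mathcal H$. ∎

**Analysis of Step 1:** Fix a guess $t\ge\kappa$. We claim that

$$\mathbb P\Big(\sup_{\mathcal V}|\tilde R_t-R|>u_t\Big)\le\delta/k.\tag{10}$$

If $t\log t>\sqrt n$, this follows from Theorem 2.2(a), because $K\le\sqrt n$.

Otherwise, (5) and Lemma A.1 give $H\in\mathcal H_j$ with $\|H-P^{[j]}\|_1\le12\varepsilon_j$. Put $\Delta_j=|(\hat P-P)^{[j]}|_{\mathcal H_j}$. The seminorm is at most $\|\cdot\|_1$, with equality on differences of candidates. By the choice of $\tilde P_j$,

$$\|\tilde P_j-P^{[j]}\|_1\le12\varepsilon_j+2|H-\hat P^{[j]}|_{\mathcal H_j}\le36\varepsilon_j+2\Delta_j .$$

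The variable $\Delta_j$ is a maximum of at most $|\mathcal H_j|^2$ centered variables. Each changes by at most $4/n$ when one point changes, so each is sub-Gaussian with variance proxy $4/n$. Since $\varepsilon_j^4=N_jt\log t/n$,

$$\mathbb E\Delta_j\le4\sqrt{\log|\mathcal H_j|/n}\le16\varepsilon_j .$$

Expanding $P(f)$ along the same levels as $\tilde P(f)$ gives

$$\frac{\sup_{\mathcal V}|\tilde R_t-R|}{\Lambda L}\le2^{-J}+\sum_{j=1}^J2^{-j}(36\varepsilon_j+2\Delta_j)+\|\hat Q-Q\|_W .$$

We have $2^{-J}<2\rho$ and $d/4\ge5/4$. By (4) and (7), the right side has mean at most $C\rho$. It changes by at most $12/n$ when one point changes. McDiarmid's inequality now proves (10).

**Analysis of Step 2:** Let $t^*=\lceil\kappa\rceil$. With probability at least $1-\delta$, every $\tilde R_t$ with $t\ge t^*$ has uniform error at most $u_t$. Since $u_t$ is nondecreasing, $t^*$ then passes the test in Step 2. Hence $\hat t\le t^*$ and $\sup_{\mathcal V}|\tilde R-R|\le3u_{t^*}$. Finally, $t^*\log t^*\le C\kappa\log\kappa$, and $\sqrt{\log k/n}\le Cn^{-1/5}\le C(K^*/n)^{1/d}$. ∎

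### A.3. Proof of Theorem 2.4 (Lower bounds for every learner)

Both parts use an information-theoretic form of Assouad's hypercube method.

**Common Setup:** Let $\lambda=-l'(1/2)$. Choose $\eta\in(0,1/2]$ such that, for $|v|\le\eta$,

$$l(\tfrac12+v)\le l(\tfrac12)-\lambda v+\lambda|v|/32.\tag{11}$$

Given an integer $1\le M\le\sqrt n$, put

$$N=\lceil(16L/\eta)^2n/M\rceil,\qquad q=\lceil N^{1/d}\rceil,\qquad h=\frac1{6q}.$$

Then $N\ge\sqrt n\ge M$ and $h\ge c(M/n)^{1/d}$.

Each of the cubes $[0,\frac13]^d$ and $[\frac23,1]^d$ contains a grid of spacing $h$ with $2q$ points per side. In the first grid choose $M$ disjoint pairs of neighbors $a_u^\pm$, called *anchors*. In the second choose $N$ such pairs $z_x^\pm$, called *sites*. All classes will be supported on these points. Let $\mathcal B$ be the set of ordered pairs (anchor, site). Let $\mathcal U$ be the law that is uniform on the anchors with probability $1/2$, and uniform on the sites otherwise.

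Let $\Theta$ be uniform on $\{\pm1\}^{M\times N}$. Define a signed measure on $\mathcal B$ by

$$\mu_\Theta(a_u^\sigma,z_x^\tau)=\frac{\sigma\tau\Theta_{ux}}{16MN}.$$

It has total mass zero, and $\|\mu_\Theta\|_1=1/4$.

**Lemma A.2.** *(i) Suppose $\|(P-Q)|_{\mathcal B}-\theta\mu_\Theta\|_1\le\zeta$ with $\theta\in[\frac12,2]$. Then every $V\in\mathcal V$ satisfies*

$$R(V)-\inf_{\mathcal V}R\ge\lambda\big(\eta h/16-\theta\mu_\Theta(V)-\zeta\big).$$

*(ii) Always $|\mu_\Theta(V)|\le Lh/8$. If the mutual information satisfies $I(\Theta;\mathcal S)\le2n$, then every learner has $\mathbb E\mu_\Theta(\hat V)\le\eta h/64$.*

*Proof.* (i) Define $V'(a_u^\sigma,z_x^\tau)=\frac12+\eta h\sigma\tau\Theta_{ux}$, and let $V'=V$ on all other pairs of anchors and sites. Those pairs are at distance at least $1/3$ from $\mathcal B$, and $L\ge3$. So $V'$ extends to a member of $\mathcal V$.

The risks of $V$ and $V'$ differ only on $\mathcal B$. Let $R_0$ be the contribution of $\mathcal B$ to the risk of the constant verifier $1/2$. By convexity, the contribution for $V$ is at least $R_0-\lambda\theta\mu_\Theta(V)-\lambda\zeta/2$. By (11), the contribution for $V'$ is at most

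$$R_0-\lambda\theta\eta h/4+\lambda\zeta/2+\lambda\eta h/16 .$$

Subtract, and use $\theta\ge1/2$.

(ii) Write

$$\mu_\Theta(V)=\frac1{16MN}\sum_{u,x}\Theta_{ux}\sum_{\sigma,\tau}\sigma\tau V(a_u^\sigma,z_x^\tau).$$

Each inner sum has modulus at most $2Lh$, which gives the first claim. Pinsker's inequality gives $\mathbb E(\mathbb E[\Theta_{ux}|\mathcal S])^2\le2I(\Theta_{ux};\mathcal S)$. The signs are independent, so $\sum_{u,x}I(\Theta_{ux};\mathcal S)\le I(\Theta;\mathcal S)$. Therefore

$$\mathbb E\mu_\Theta(\hat V)\le\frac{Lh}8\sqrt{\frac{4n}{MN}}\le\frac{\eta h}{64}.\qquad∎$$

We will also use the identity

$$P-Q=\tfrac k{k-1}\,(P-\bar D\otimes\bar D).\tag{12}$$

**Part (a):** Take $M=\lfloor\min\{\kappa,\sqrt n\}/2\rfloor$. For each $(u,\sigma)$, assign $\lfloor k/(2M)\rfloor$ classes the law

$$\frac12\delta_{a_u^\sigma}+\frac1{2N}\sum_x\delta_{z_x^{\sigma\Theta_{ux}}}.$$

This uses at least half of the classes. Give the others the law $\mathcal U$. By (2), $\chi\le M+1\le\kappa$.

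We have $\bar D=\mathcal U$. The average of $D\otimes D$ over the $2M$ displayed laws gives $(a_u^\sigma,z_x^\tau)$ mass $(1+\sigma\tau\Theta_{ux})/(16MN)$. By (12), Lemma A.2(i) applies with $\zeta=0$ and a deterministic $\theta\in[\frac12,2]$.

The law of each sample point has density at most $2$ with respect to a law that does not depend on $\Theta$. So $I(\Theta;\mathcal S)\le n\log2$. By Lemma A.2, the excess risk averaged over $\Theta$ is at least $\lambda\eta h/32\ge c(M/n)^{1/d}$. This proves (a).

**Part (b):** By (a), we may assume that $\kappa\le\sqrt n$ and that $\kappa$ exceeds a large constant. Put

$$\beta=\lfloor\tfrac1{10}\log_2\kappa\rfloor,\qquad G=\lfloor\min\{\kappa/2,\sqrt n/\beta\}\rfloor,\qquad M=G\beta .$$

Then

$$cK^*\le M\le\sqrt n,\qquad2^\beta\le\min\{G,n^{0.05}\},\qquad4^\beta\le N,\qquad G2^\beta\le n^{0.55}.$$

*The classes.* Index the anchor pairs by $u=(g,e)$, with *group* $g\le G$ and $e\le\beta$. Write $\Theta_{gx}=(\Theta_{(g,e)x})_{e\le\beta}$. For $\sigma\in\{\pm1\}^\beta$, let

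$$E_{g\sigma}=\{z_x^\tau:\tau\Theta_{gx}=\sigma\}.$$

For each $g$ these sets partition the sites, and $|E_{g\sigma}|\sim\mathrm{Bin}(N,2^{1-\beta})$. Call $\Theta$ *good* if $|E_{g\sigma}|\ge N2^{-\beta}$ for all $g,\sigma$. By Chernoff's bound, $\mathbb P(\text{bad})\le n\exp(-n^{0.45}/4)$.

If $\Theta$ is bad, let every class be uniform on the sites. If it is good, let $D_{g\sigma}$ put half its mass uniformly on $\{a_{(g,e)}^{\sigma_e}:e\le\beta\}$, and half uniformly on $E_{g\sigma}$. Draw the $k$ class laws independently, choosing $D_{g\sigma}$ with probability $w_{g\sigma}=|E_{g\sigma}|/(2NG)$. By (2), every outcome satisfies

$$\chi\le2M\cdot\frac1{2\beta}+2N\cdot\frac{2^\beta}{2N}=G+2^\beta\le\kappa .$$

*The pair laws.* For good $\Theta$, let $P^\circ=\sum w_{g\sigma}D_{g\sigma}\otimes D_{g\sigma}$. Direct summation gives $\sum w_{g\sigma}D_{g\sigma}=\mathcal U$ and, for $\epsilon,\tau\in\{\pm1\}$,

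$$P^\circ(a_u^\epsilon,z_x^\tau)=\frac{1[\epsilon=\tau\Theta_{ux}]}{8MN}.$$

Hence $(P^\circ-\mathcal U\otimes\mathcal U)|_{\mathcal B}=\mu_\Theta$.

Let $\hat w$ be the frequencies of the laws actually drawn. Both $\|P-P^\circ\|_1$ and $\|\bar D-\mathcal U\|_1$ are at most $\|\hat w-w\|_1$. By (12), Lemma A.2(i) applies with $\theta=k/(k-1)$ and $\zeta=6\|\hat w-w\|_1$. Moreover,

$$\mathbb E[\zeta\mid\Theta]\le6\sqrt{G2^\beta/k}\le9n^{-0.225}.$$

*The information.* Since $m=2$, given a good $\Theta$ the sample consists of $k$ independent pairs with law $P^\circ$. Let $\nu$ spread mass $1/4$ uniformly on each of four sets: anchor–site pairs, site–anchor pairs, pairs of anchors from the same group, and pairs of sites. On the first three sets, $dP^\circ/d\nu$ is at most $2$, $2$ and $4$, respectively. At a pair of sites $(z_x^\tau,z_{x'}^{\tau'})$,

$$\frac{dP^\circ}{d\nu}\le2\cdot\frac{2^\beta Y}G,\qquad Y=\#\{g:\tau\Theta_{gx}=\tau'\Theta_{gx'}\}.$$

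If $x\ne x'$, then unconditionally $Y\sim\mathrm{Bin}(G,2^{-\beta})$, so $\mathbb E(2^\beta Y/G)^2\le1+2^\beta/G\le2$. The pairs with $x=x'$ form a fraction $1/N$ of the pairs of sites, and on them $(2^\beta Y/G)^2\le4^\beta\le N$. Thus

$$\mathbb E\Big[1_{\rm good}\int(dP^\circ/d\nu)^2d\nu\Big]\le\tfrac14(4+4+16+12)=9.$$

For bad $\Theta$, the corresponding integral equals $4$. Using $\mathrm{KL}(\pi\|\nu)\le\log\int(d\pi/d\nu)^2d\nu$ and Jensen's inequality, we get $I(\Theta;\mathcal S)\le k\log13\le2n$.

*Conclusion.* Apply Lemma A.2(i) on the good event, and bound the excess risk below by zero on the bad event. By Lemma A.2(ii), the average excess risk is at least

$$\lambda\eta h/32-Ch\,\mathbb P(\text{bad})-9\lambda n^{-0.225}.$$

Since $d\ge5$, we have $h\ge cn^{-0.2}$. Since $n\ge\kappa^2$ is large, the expression is at least $ch\ge c(K^*/n)^{1/d}$. ∎

### A.4. Lower Bounds in Theorem 2.2 (Sharpness of the gap)

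Empirical risk minimization has excess risk at most $2\phi$. So Theorem 2.4(a) gives

$$\sup_{\mathfrak D_\kappa}\mathbb E\phi\ge c\,(\min\{\kappa,\sqrt n\}/n)^{1/d}.$$

This settles $d=2$ when $m<32k$, and we assume $m\ge32k$ in that dimension from now on. For $d\ge3$, note that $K=\max\{\min\{\kappa,\sqrt n\},\sqrt k\}$. It therefore remains to obtain the rate $r_d:=(\sqrt k/n)^{1/d}$ within $\mathfrak D_2$.

We first find classes for which

$$\mathbb E\|\hat P-P\|_W\ge cr_d,\tag{13}$$

allowing $k=1$ as well. We then show that the different-class term cannot cancel this error. We use the theorem of Ajtai et al. (1984) in the following form.

> The expected 1-Wasserstein distance between the uniform law on $[0,1]^2$ and the empirical measure of $t\ge1$ independent uniform points is at least $c\sqrt{\log(2t)/t}$.

**Case 1: $d\ge3$.** Let all classes be uniform on $\mathcal X$, and let $f$ be the sup-norm distance to the support of $\hat P$. This support has at most $km^2$ points. So $f\ge\frac12(2km^2)^{-1/(2d)}$ on at least half the volume of $\mathcal X^2$. Since $\hat P(f)=0$, (13) follows.

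**Case 2: $d=2$.** Choose $2k$ squares of side $h\asymp k^{-1/2}$ at mutual distance at least $h$. Let $a_1,\dots,a_k$ be the centers of $k$ of them, and call the others $F_1,\dots,F_k$. Let $D_i$ put half its mass at $a_i$, and half uniformly on $\bigcup_tF_t$.

Let $m_{i0}$ and $m_{it}$ count the points of class $i$ at $a_i$ and in $F_t$. Let $W_{it}$ be the 1-Wasserstein distance between the empirical measure of the latter points and the uniform law on $F_t$. By Kantorovich duality it is attained by a 1-Lipschitz function $g_{it}$ with mean zero on $F_t$, and then $|g_{it}|\le h$. If $m_{it}=0$, set $g_{it}=0$ and $W_{it}=0$.

Put $f(a_i,x)=g_{it}(x)/2$ for $x\in F_t$, and $f=0$ on all other pairs of support points. This function is 1-Lipschitz, $P(f)=0$, and

$$\hat P(f)=\frac1{2km(m-1)}\sum_{i,t=1}^km_{i0}m_{it}W_{it}.$$

Since $m\ge32k$, Chebyshev's inequality gives $m_{i0}\ge m/4$ and $m_{it}\ge m/(4k)$ with probability at least $1/2$. Given such counts, the quoted theorem shows that $m_{it}W_{it}$ has mean at least $ch\sqrt{m_{it}\log(2m_{it})}$. Hence $\mathbb E\hat P(f)\ge c\sqrt{\log(2+m/k)/m}$, which is (13).

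**Case 3: $d=1$.** Draw $(a_i,b_i)$ independently and uniformly from $F=[0,\frac13]\times[\frac23,1]$, and let $D_i=\frac14\delta_{a_i}+\frac34\delta_{b_i}$. On $F$, the measure $\hat P$ puts mass $U_i/k$ at $(a_i,b_i)$, where

$$U_i=\frac{Y_i(m-Y_i)}{m(m-1)},\qquad Y_i\sim\mathrm{Bin}(m,\tfrac14).$$

An independent copy $U_i'$ satisfies $\mathbb E|U_i-U_i'|\ge c/\sqrt m$. Indeed, $U_i$ is nonconstant for each $m\ge2$, and $\sqrt m(U_i-U_i')$ has a nondegenerate normal limit by the delta method.

Any 1-Lipschitz function on $F$ can be shifted so that $|f|\le1/3$. It then extends by zero to the other three blocks of $([0,\frac13]\cup[\frac23,1])^2$. Let $\epsilon_i$ be independent random signs. Symmetrization, followed by Jensen's inequality in the variables $|U_i-U_i'|$, gives

$$\mathbb E\|\hat P-P\|_W\ge\frac c{\sqrt m}\,\mathbb E\sup_f\Big|\frac1k\sum_i\epsilon_if(a_i,b_i)\Big|,$$

where $f$ ranges over these functions. By symmetrization again, the last expectation is at least half the expected Wasserstein error of $k$ uniform points in $F$. It is therefore at least $c\sqrt{\log(2k)/k}$. So (13) holds for some fixed choice of the points $(a_i,b_i)$.

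**Preventing Cancellation:** Let $k'=\lceil\gamma k\rceil$ for a small constant $\gamma>0$. Take $k'$ classes satisfying (13) and scale them into $[0,\frac12]^d$. Denote their pair measures by $P',Q',\hat P',\hat Q'$. Let every other class be the point mass at $\mathbf 1=(1,\dots,1)$. In Case 1, the resulting $\mathcal D$ has $\chi\le2$.

Shift any 1-Lipschitz function $f$ on $[0,\frac12]^{2d}$ so that $|f|\le\frac12$. Set it to zero on pairs containing $\mathbf 1$, and extend it to $\mathcal X^2$. By (A), $l$ has a Lipschitz inverse near $1/2$. So for a constant $\eta'=\eta'(L,l)>0$ there is $V\in\mathcal V$ with $l(V)=l(\frac12)+\eta'f$, and with $V=\frac12$ wherever $f=0$. Since $(k'-1)/(k-1)\le2\gamma$, taking the supremum over $f$ gives

$$\phi\ge\frac{k'}k\Big(\eta'\|\hat P'-P'\|_W-2\gamma\Lambda L\|\hat Q'-Q'\|_W\Big).$$

The second term is absent if $k'=1$.

Let $r_d'$ be the rate $r_d$ for $k'$ classes of size $m$. The first norm has mean at least $cr_d'$ by (13). The second has mean at most $Cr_d'$ by Appendix A.1. For $\gamma$ small enough, we get $\mathbb E\phi\ge cr_d'$. In each of the three cases $r_d'\ge r_d$, which completes the proof. ∎
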